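\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Short Proof of the Stackelberg Theorem for Binary Gaussian
Signaling under Subjective Priors and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary detection becomes a game once the transmitter and the receiver
disagree about priors or costs. For deterministic, peak-power-limited
signals in scalar Gaussian noise, Sar{\i}ta\c{s}, Gezici and Y\"uksel
determined the signal separation chosen by a committed (Stackelberg)
transmitter. We give a short, self-contained proof of their theorem. The
equation that defines the receiver's threshold shows that the transmitter's
gain rises and falls with a function of the form $ad+b/d$ of the separation
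$d$. This gives the equilibrium table except for one comparison of
endpoints, which after normalization is the sign of the gain itself. When
the signals coincide and the likelihood-ratio threshold is one, the theorem
requires the indifferent receiver to break the tie evenly; we show that it
fails under every other fixed tie rule. The same gain formula yields the
team solution and the informative pure Nash equilibria.
\end{abstract}

\section{INTRODUCTION}

A transmitter who shares the receiver's objective places two signals as far
apart as the power limits allow. Sar{\i}ta\c{s}, Gezici and Y\"uksel
\cite{SGY18} showed that a committed transmitter with different priors or
costs may instead merge the signals, or keep them at an intermediate
distance. Their main result, \cite[Theorem~3.1]{SGY18}, determines which of
these occurs. The purpose of this paper is to simplify its proof. We begin
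with the model and the earlier work.

\subsection{Preliminaries}

The receiver must decide between
\begin{align*}
\mathcal{H}_0: Y=S_0+N, \qquad \mathcal{H}_1: Y=S_1+N,
\end{align*}
where $N\sim\mathcal{N}(0,\sigma^2)$ and $\sigma>0$. The transmitter selects
real numbers $\mathbf{S}=(S_0,S_1)$ with $S_i^2\le P_i$, where $P_0,P_1\ge0$
are not both zero. The normalized separation therefore ranges over an
interval:
\begin{align*}
d\triangleq\frac{|S_1-S_0|}{\sigma}\in[0,d_{\max}],\qquad
d_{\max}\triangleq\frac{\sqrt{P_0}+\sqrt{P_1}}{\sigma}.
\end{align*}
A decision rule $\delta$ is a measurable partition
$\mathbb{R}=\Gamma_0\cup\Gamma_1$, with $\mathcal{H}_i$ declared on
$\Gamma_i$. Rules that agree almost everywhere are identified. We write
$p_i$ and $\mathsf{P}_i$ for the density and the law of $Y$ under
$\mathcal{H}_i$, $\varphi$ for the standard normal density, and
$\mathcal{Q}(x)=\int_x^\infty\varphi$.

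Player $j\in\{t,r\}$ (transmitter, receiver) has priors $\pi_0^j,\pi_1^j$
and pays $C^j_{ui}\ge0$ if $\mathcal{H}_u$ is declared while $\mathcal{H}_i$
holds. As in \cite{SGY18}, the two priors are mutually absolutely
continuous. The Bayes risks are
$r^j(\mathbf{S},\delta)=\sum_{u,i}\pi_i^jC^j_{ui}\mathsf{P}_i(\Gamma_u)$.
With
\begin{align*}
a_0^j\triangleq\pi_0^j(C^j_{10}-C^j_{00}),\qquad
a_1^j\triangleq\pi_1^j(C^j_{01}-C^j_{11}),
\end{align*}
they take the form
\begin{align}
r^j(\mathbf{S},\delta)=\pi_0^jC^j_{00}+\pi_1^jC^j_{01}
+\int_{\Gamma_1}\big(a_0^jp_0-a_1^jp_1\big).
\label{eq:risk}
\end{align}

We keep the parameters of \cite{SGY18}. Let $\tau\triangleq a_0^r/a_1^r$,
with $\tau=\infty$ if $a_1^r=0\ne a_0^r$. The case $a_0^r=a_1^r=0$, where
$\tau$ is undefined, is outside the theorems of \cite{SGY18} and is excluded
here too. For $0<\tau<\infty$, let
\begin{align*}
\zeta\triangleq\sgn(a_1^r),\quad
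k_0\triangleq\zeta a_0^t\tau^{-1/2},\quad
k_1\triangleq\zeta a_1^t\tau^{1/2}.
\end{align*}

A pair $(\mathbf{S},\delta)$ is a \textbf{Nash equilibrium} if neither
player can lower their own risk by a unilateral change. In the Stackelberg
game, the receiver answers each $\mathbf{S}$ with a rule
$\delta_{\mathbf{S}}$ that minimizes $r^r(\mathbf{S},\cdot)$. A
\textbf{Stackelberg equilibrium} is a pair $(\mathbf{S},\delta_{\mathbf{S}})$
that minimizes $r^t(\mathbf{S},\delta_{\mathbf{S}})$. An equilibrium is
\emph{non-informative} if the decision has the same law under both
hypotheses, and \emph{informative} otherwise.

If $\tau=1$ and $S_0=S_1$, every rule is optimal for the receiver, and
\cite{SGY18} does not say which is used. In the Stackelberg game we let the
receiver then take each decision with probability $1/2$, for instance by the
deterministic rule $\Gamma_1=(S_0,\infty)$. Remark~\ref{rem:tie} shows that
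the theorem of \cite{SGY18} forces this \emph{even tie rule}.

\subsection{Related Literature}

The Stackelberg theorem is stated without proof in \cite{SGY18} and proved
in the journal version \cite{SGY19}, which has the simplest earlier proof
known to us. That proof classifies the receiver's response in nine cases and
computes the derivative of the transmitter's risk in closed form. It then
treats six parameter regimes. The sixth is divided again according to
$\zeta(1-\tau)$, in order to evaluate and compare the risks at $d=0$ and
$d=d_{\max}$. We retain from \cite{SGY19} the reduction to $d$ and the use
of a first derivative, and we arrive at the same expression for its sign.

Pointwise minimization of \eqref{eq:risk} is the textbook derivation of the
likelihood ratio test \cite{Poor}. The cancellation that we use at the
threshold is also classical. It is the reason why the slope of a receiver
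operating characteristic equals the threshold of the test \cite{VanTrees},
and it is familiar from differentiating the Black--Scholes formula.

Strategic communication without commitment goes back to Crawford and Sobel
\cite{CS}, and the committed version is known as Bayesian persuasion
\cite{KG}. Later studies treat quadratic signaling with mismatched priors
\cite{KSGY}, Gaussian signaling with a linear sensitivity mismatch
\cite{MVL}, and randomized encoding of finite sources \cite{KGY}. Their
models differ from the present one, and none of their results is used below.

\subsection{Two Motivating Setups}

Two special cases from \cite{SGY18} will serve as illustrations.

\subsubsection{Subjective Priors}
The costs are common, $C^t_{ui}=C^r_{ui}$, while the priors may differ.

\subsubsection{Biased Transmitter Cost Function}
The players share positive priors $\pi_0,\pi_1$, and the receiver minimizes
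the probability of error. The transmitter pays $\alpha\in[0,1]$ for a wrong
decision and $1-\alpha$ for a correct one.

\subsection{Contributions}

The Stackelberg theorem is due to \cite{SGY18,SGY19}. Our proof of it is
simpler in three respects.
\begin{enumerate}
\item Both players are described by the single integral \eqref{eq:risk}.
One observation about signs replaces the nine receiver cases, and $\zeta$ is
eliminated before any Gaussian probability is computed.
\item The threshold equation puts a common positive factor in front of both
terms of the derivative. That factor is never evaluated, and only a function
$ad+b/d$ remains to be examined.
\item For $\tau\ne1$, after relabeling the hypotheses if necessary, the gain
is zero at $d=0$. The $\mathcal{Q}$-function test in the theorem is then a
positive multiple of the gain at $d_{\max}$, so the case-by-case comparison
of endpoint risks disappears.
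\end{enumerate}

Section~II records the team result. Section~III contains the main theorem
and its entire proof. Section~IV applies the same formula to the Nash game,
and Section~V concludes.

\section{TEAM SETUP ANALYSIS}

When all priors and costs are shared, the players jointly minimize one risk.
The following classical result is \cite[Theorem~2.1]{SGY18}. We deduce it
from Section~III, which does not rely on it.

\begin{thm}
Suppose that the players have the same priors and costs. Every team solution
is non-informative if $\tau\le0$ or $\tau=\infty$, and is informative with
$d=d_{\max}$ if $0<\tau<\infty$.
\end{thm}

\begin{proof}
Minimizing first over $\delta$ and then over $\mathbf{S}$ is the Stackelberg
problem, and here the tie rule does not affect the risk. The first claim is
thus part of Theorem~\ref{thm:main}. For the second,
$k_0=k_1=\sqrt{a_0^ra_1^r}>0$, so the gain is strictly increasing by
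\eqref{eq:key} below.
\end{proof}

\section{STACKELBERG GAME ANALYSIS}

For $0<\tau<\infty$, abbreviate
\begin{align*}
A\triangleq k_0+k_1,\quad B\triangleq(k_0-k_1)\ln\tau,\quad
d_c\triangleq\sqrt{|2B/A|},
\end{align*}
with $d_c=\infty$ if $A=0\ne B$. The endpoint test of \cite{SGY18} is
\begin{align*}
T\triangleq{}&\Big(\frac{k_1}{k_0\tau}\Big)^{\sgn(\ln\tau)}
\mathcal{Q}\Big(\frac{|\ln\tau|}{d_{\max}}-\frac{d_{\max}}{2}\Big)\\
&-\mathcal{Q}\Big(\frac{|\ln\tau|}{d_{\max}}+\frac{d_{\max}}{2}\Big).
\end{align*}
The leading factor means $1$ if $\tau=1$, and $k_0\tau/k_1$ if $\tau<1$. The
proof shows that its denominator is nonzero wherever $T$ is used.

\begin{thm}[{\cite[Theorem~3.1]{SGY18}}]\label{thm:main}
In the game of Section~I-A with the even tie rule, a Stackelberg equilibrium
exists. It is non-informative if $\tau\le0$ or $\tau=\infty$. If
$0<\tau<\infty$, an equilibrium is informative exactly when its separation
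$d^*$ is positive, and the equilibrium separations are those listed in
Table~\ref{tab:main}, unless $A=B=0$. In that case $d_c$ is undefined and
every $d\in[0,d_{\max}]$ is optimal.
\end{thm}

\begin{table*}[t]
\centering
\caption{Stackelberg separations for $0<\tau<\infty$ and $(A,B)\ne(0,0)$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|l|}
\hline
 & $B<0$ & \multicolumn{1}{c|}{$B\ge0$}\\ \hline
$A<0$ & $d^*=\min\{d_{\max},d_c\}$ & $d^*=0$\\ \hline
$A\ge0$ & $d^*=d_{\max}$ & If $d_{\max}<d_c$: $d^*=0$.\\
 & & If $d_{\max}\ge d_c$: $d^*=d_{\max}$ when $T>0$, $d^*=0$ when $T<0$,
 and both when $T=0$.\\ \hline
\end{tabular}
\end{table*}

\begin{proof}
By \eqref{eq:risk}, the receiver declares $\mathcal{H}_1$ where
$a_0^rp_0-a_1^rp_1$ is negative and $\mathcal{H}_0$ where it is positive. If
$\tau\le0$ or $\tau=\infty$, this function has one strict sign for all $y$
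and $\mathbf{S}$. The decision is then constant, so every $\mathbf{S}$ gives
a non-informative equilibrium. Assume from now on that $0<\tau<\infty$.

\emph{The gain.}
Let $\Lambda=\Gamma_1$ if $\zeta=1$, and $\Lambda=\Gamma_0$ if $\zeta=-1$.
Complementing the domain negates the integral in \eqref{eq:risk}, up to a
constant. Hence, for all $\mathbf{S}$ and $\delta$,
\begin{align}
r^t=\mathrm{const}-\tau^{-1/2}G,\quad
G\triangleq k_1\mathsf{P}_1(\Lambda)-\tau k_0\mathsf{P}_0(\Lambda).
\label{eq:gain}
\end{align}
Apart from the tie at $\tau=1$, $d=0$, the receiver chooses
$\Lambda=\{p_1>\tau p_0\}$.

For $d>0$, the coordinate $z=\sgn(S_1-S_0)(y-S_0)/\sigma$ has density
$\varphi(z)$ under $\mathcal{H}_0$ and $\varphi(z-d)$ under $\mathcal{H}_1$.
The ratio $\varphi(z-d)/\varphi(z)=e^{dz-d^2/2}$ increases through $\tau$ at
$z=x_0$, where
\begin{align*}
x_0\triangleq\frac{\ln\tau}{d}+\frac d2,\qquad
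x_1\triangleq x_0-d=\frac{\ln\tau}{d}-\frac d2 .
\end{align*}
Therefore
\begin{align}
G(d)=k_1\mathcal{Q}(x_1)-\tau k_0\mathcal{Q}(x_0),\quad
\varphi(x_1)=\tau\varphi(x_0).
\label{eq:threshold}
\end{align}
At $d=0$, both $\mathsf{P}_i(\Lambda)$ equal $0$, $1/2$ or $1$ according as
$\tau>1$, $\tau=1$ or $\tau<1$. These are also the limits of
$\mathcal{Q}(x_i)$ as $d\downarrow0$. Thus $G$ is continuous on
$[0,d_{\max}]$ and attains its maximum. Since
$\mathcal{Q}(x_1)>\mathcal{Q}(x_0)$, the decision is informative exactly
when $d>0$.

\emph{Its shape.}
The two equations in \eqref{eq:threshold} give
\begin{align}
G'(d)=\varphi(x_1)\,(k_0x_0-k_1x_1)'
=\varphi(x_1)\Big(\frac{Ad}{2}+\frac Bd\Big)'.
\label{eq:key}
\end{align}
So $G'$ has the sign of $Ad^2-2B$. If $A=B=0$, then $G$ is constant. Assume
otherwise.

If $B<0$, then $G$ increases throughout when $A\ge0$, and has a single peak
at $d_c$ when $A<0$. This is the left column of the table.

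If $B\ge0$, then $G$ decreases on $[0,d_{\max}]$ when $A<0$ or
$d_{\max}<d_c$, so $d^*=0$. In the remaining case $A>0$, and $G$ decreases
up to $d_c$ and increases afterwards. Only the endpoints can then be
optimal.

\emph{The endpoints.}
If $\tau=1$, then $d_c=0$ and $d^*=d_{\max}$, in agreement with
$T=\mathcal{Q}(-d_{\max}/2)-\mathcal{Q}(d_{\max}/2)>0$. Otherwise we may
take $\tau>1$, because exchanging the names of the hypotheses replaces
$(\tau,k_0,k_1)$ by $(1/\tau,k_1,k_0)$ and preserves $A$, $B$ and $T$. Now
$B\ge0$ and $A>0$ give $k_0>0$, while $G(0)=0$ and, by
\eqref{eq:threshold}, $G(d_{\max})=\tau k_0T$.
\end{proof}

\begin{remark}
The numbers $x_0$ and $-x_1$ are the signed distances of the two signals
from the decision threshold, in units of $\sigma$. By \eqref{eq:key}, the
gain moves in the same direction as their sum with weights $k_0,k_1$. The
rows and columns of Table~\ref{tab:main} are the signs of the two
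coefficients of this sum, $Ad/2+B/d$. The intermediate optimum $d_c$ is the
point where its two terms are equal.
\end{remark}

\begin{remark}\label{rem:tie}
The even tie rule costs no generality, because the table fails under any
other rule fixed independently of the transmitter's costs. Let $\tau=1$, and
suppose that the receiver gives $\Lambda$ probability $q\ne1/2$ at some
feasible pair $S_0=S_1$. By \eqref{eq:gain}, this pair has gain
$q(k_1-k_0)$. Nonnegative transmitter costs realize every real pair
$(k_0,k_1)$, so we can arrange $0<A<(2q-1)(k_1-k_0)$. Then, for every $d>0$,
\begin{align*}
q(k_1-k_0)>k_1>k_1-A\,\mathcal{Q}(d/2)=G(d).
\end{align*}
Thus $d^*=0$, whereas the table gives $d_{\max}$. The same instance shows
that the table fails if ties are broken in the transmitter's favor, as is
customary in Bayesian persuasion \cite{KG,KGY}.
\end{remark}

\subsection{Motivating Examples}

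\begin{enumerate}
\item \emph{Subjective Priors:} For $0<\tau<\infty$, both $k_i$ are
positive, and $k_0/k_1=\pi_0^t\pi_1^r/(\pi_1^t\pi_0^r)$. Since $A>0$, no
intermediate separation is optimal. By \eqref{eq:key}, $d^*=d_{\max}$
whenever $\ln\tau\cdot\ln(k_0/k_1)\le0$.
\item \emph{Biased Transmitter Cost Function:} Here
$k_0=k_1=(2\alpha-1)\sqrt{\pi_0\pi_1}$, so $G'$ has the sign of $2\alpha-1$.
Hence $d^*=d_{\max}$ for $\alpha>1/2$ and $d^*=0$ for $\alpha<1/2$. For
$\alpha=1/2$, every separation is optimal.
\end{enumerate}

\section{NASH GAME ANALYSIS}

Formula \eqref{eq:gain} also applies when the receiver's rule is held fixed.
We include the Nash case for completeness and claim no novelty for it. For
$0<\tau<\infty$, put, as in \cite{SGY18},
\begin{align*}
\xi_0\triangleq\frac{C^t_{10}-C^t_{00}}{C^r_{10}-C^r_{00}},\qquad
\xi_1\triangleq\frac{C^t_{01}-C^t_{11}}{C^r_{01}-C^r_{11}}.
\end{align*}
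Let $s_i=1$ if $\xi_i\ge0$ and $s_i=-1$ otherwise, and set
$D\triangleq s_0\sqrt{P_0}+s_1\sqrt{P_1}$.

\begin{thm}\label{thm:nash}
The game of Section~I-A has a non-informative pure Nash equilibrium. It has
an informative one if and only if $0<\tau<\infty$ and $D>0$. If also
$\xi_0\xi_1\ne0$, the informative equilibrium is unique up to reflecting the
signals and the rule through the origin.
\end{thm}

\begin{proof}
If $S_0=S_1$, some constant rule minimizes the receiver's risk in
\eqref{eq:risk}, and against a constant rule all signals are equally good.
This is the usual babbling equilibrium \cite{CS}.

An informative equilibrium requires $0<\tau<\infty$ and $S_0\ne S_1$. By
reflection, assume $S_0<S_1$. The receiver's unique best response is then
$\Lambda=(\theta,\infty)$ with $\theta=S_0+\sigma x_0$. For fixed $\theta$,
the probability $\mathsf{P}_i(\Lambda)$ is strictly increasing in $S_i$. All
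priors are positive, so $\sgn k_i=\sgn\xi_i$. By \eqref{eq:gain}, a feasible
$\mathbf{S}$ is therefore a best response exactly when
\begin{align*}
S_0=-s_0\sqrt{P_0}\ \text{ if }\xi_0\ne0,\qquad
S_1=s_1\sqrt{P_1}\ \text{ if }\xi_1\ne0 .
\end{align*}
These conditions do not involve $\theta$, and the largest value of $S_1-S_0$
that they allow is $D$. They are thus compatible with $S_0<S_1$ exactly when
$D>0$. If $\xi_0\xi_1\ne0$, they determine $\mathbf{S}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nash} recovers \cite[Table~III]{SGY18} with two
qualifications. The entries with a unique informative equilibrium are the
cases $\xi_0\xi_1\ne0$, $D>0$. The entries marked ``no equilibrium'' are the
cases $\xi_0\xi_1\ne0$, $D<0$; they must be read as ``no informative
equilibrium,'' since babbling remains possible. The non-informative entries
hold as existence statements, but informative equilibria coexist with them
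when $\xi_0\xi_1=0$ and $D>0$.
\end{remark}

\subsection{Motivating Examples}

\begin{enumerate}
\item \emph{Subjective Priors:} For $0<\tau<\infty$ we have $\xi_0=\xi_1=1$.
There is one informative equilibrium up to reflection, and it has
$d=d_{\max}$.
\item \emph{Biased Transmitter Cost Function:} Since
$\xi_0=\xi_1=2\alpha-1$, an informative equilibrium exists exactly when
$\alpha\ge1/2$.
\end{enumerate}

\section{CONCLUSION}

We reproved the Stackelberg classification of Sar{\i}ta\c{s}, Gezici and
Y\"uksel for peak-power-limited binary signaling in scalar Gaussian noise,
and made explicit the tie rule that it requires. The threshold equation
reduces the monotonicity of the transmitter's gain to that of $Ad/2+B/d$,
and the normalization of the gain supplies the remaining endpoint test.

\end{document}
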